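\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\du}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Long-time limit of optimal phase-fields in Navier--Stokes flow
via one monotonicity inequality}
\author{Claude}
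\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider phase-field shape optimization for the two-dimensional
Navier--Stokes equations with a time-averaged tracking cost. Hinze, Kahle and
Simon showed that, as the horizon $T$ grows, the optimal value approaches that
of the stationary problem at the rate $T^{-1}+T^{-1/2}$, and that optimal
designs accumulate at stationary optimal designs.

We give a short proof of both statements. It rests on one inequality for the
stationary operator and uses no linearized equation, adjoint equation or
optimality condition. Under weaker hypotheses it yields the rate $T^{-1}$ and
strong subsequential convergence of the designs in $H^1$. An example shows
that this rate is optimal.

\medskip
\noindent\textbf{Keywords.} Navier--Stokes equations, topology optimization,
phase-field, long-time limit, energy method

\noindent\textbf{MSC Codes.} 35Q30, 49J45, 49Q10, 76D55
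\end{abstract}

\section{Introduction}

We are concerned with the question of whether an obstacle that is optimal for
an unsteady flow over a long time interval is close to one that is optimal for
the steady flow. The obstacle is encoded by a time-independent phase-field
$\varphi:\Omega\to[-1,1]$ on a domain $\Omega\subset\mathbb{R}^2$, and the
problem is to minimize
\[
\frac1T\int_0^T\left[\int_\omega\frac{1+\varphi}{2}\,|\bu-\bu_d|^2\du x
+\int_\Omega\beta(\varphi)|\bu|^2\du x\right]\du t
+\gamma\,\mathbb{E}_\varepsilon(\varphi)
\]
subject to
\begin{equation}\label{eq:NS}
\left\{
\begin{aligned}
\partial_t\bu+\alpha(\varphi)\bu-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla p
 &=\ff &&\text{in }\Omega\times(0,T),\\
\dive\bu&=0 &&\text{in }\Omega\times(0,T),\\
\bu&=0 &&\text{on }\partial\Omega\times(0,T),\\
\bu(0)&=\bu_0 &&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}
Here $\bu_d$ is a target velocity on $\omega\subset\Omega$, the coefficient
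$\alpha$ damps the flow inside the obstacle, $\beta$ penalizes the flow that
remains there, and $\mathbb{E}_\varepsilon$ is the Ginzburg--Landau energy.

\paragraph*{Contribution}
We give a simpler proof of the main result of Hinze, Kahle and Simon
\cite[Theorems~6.1 and~6.5]{HKS26}, which identifies the limit $T\to\infty$ of
this problem. Their bound $C_1/T+C_2/\sqrt T$ for the gap between the optimal
values is obtained with $C_2=0$, see Theorem~\ref{thm:values}. Their
convergence of minimizers is obtained in the norm of $H^1(\Omega)$, see
Theorem~\ref{thm:designs}. No result of \cite{HKS26} is used.

\paragraph*{Literature Review}
The porous medium model of an obstacle is due to Borrvall and Petersson
\cite{BP03}. Garcke and Hecht \cite{GH16} analyzed its phase-field version for
stationary Navier--Stokes flow, including the existence of optimal designs.

Long-time limits of time-independent designs were studied for the heat equation
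by Allaire, M\"unch and Periago \cite{AMP10} and by Tr\'elat, Zhang and Zuazua
\cite{TZZ18}. For the Navier--Stokes equations, Zamorano \cite{Zam18} treated
time-independent distributed controls, and Simon \cite{Sim23} treated sharp
shapes. The costs in \cite{TZZ18,Sim23} also track gradients, and the rates
proved there are of order $T^{-1/2}$.

Our overall plan is that of \cite{TZZ18}, which \cite{HKS26} follows as well:
compare the two costs at the same design, then pass to the limit in the
stationary cost. The idea of estimating the difference of the costs by an
$L^\infty$ norm times an $L^1$ norm in time is taken from \cite{HKS26}. Our two
tools are classical. Lemma~\ref{lem:key} is the inequality behind the energy
method of hydrodynamic stability, see Serrin \cite{Ser59}. The passage from
uniform convergence and lower semicontinuity to convergence of minimizers is
an elementary case of $\Gamma$-convergence, see \cite{DM93}.

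\paragraph*{Motivation}
Two observations account for the simplification. The first concerns the
designs. In \cite{HKS26} their limit is identified by proving that the
Ginzburg--Landau energies converge. This is deduced from the first-order
optimality condition, which in turn requires the linearized equation, higher
regularity, the implicit function theorem, and bounds on the adjoint state as
$T\to\infty$. However, the optimal designs form a minimizing sequence of the
stationary problem, so lower semicontinuity is enough. Convergence of the
energies is then a consequence.

The second concerns the states. The stability of the steady flow in time and
its continuity with respect to the design follow from the same inequality. If
the stability estimate is written for the norm instead of its square, a single
integration bounds the distance to the steady flow in both $L^\infty$ and
$L^1$ in time. No separate energy estimate for $\bu$ is then needed. That
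estimate grows with $T$ and is the source of the term $T^{-1/2}$ in
\cite{HKS26}.

\paragraph*{Outline}
Section~\ref{sec:setup} states the result and Section~\ref{sec:prelim} lists
the hypotheses. The proof occupies Sections~\ref{sec:states}--\ref{sec:long},
which treat the states, the stationary problem and the limit $T\to\infty$, in
this order. Section~\ref{sec:example} shows that the rate is optimal.

\section{Setup and main claim}\label{sec:setup}

Let $\Omega\subset\mathbb{R}^2$ be a bounded Lipschitz domain, let
$\omega\subset\Omega$ be measurable, and fix $\mu,\gamma,\varepsilon,c_0>0$.
The admissible designs and their energy are
\begin{gather*}
\Phi_{ad}=\{\varphi\in H^1(\Omega):|\varphi|\le1\text{ a.e.}\},\\
\mathbb{E}_\varepsilon(\varphi)=\frac1{2c_0}\int_\Omega
\Big(\frac\varepsilon2|\nabla\varphi|^2+\frac1\varepsilon\Psi(\varphi)\Big)\du x,
\qquad \Psi(s)=\frac{1-s^2}{2}.
\end{gather*}
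For $\varphi\in\Phi_{ad}$, let $\bu_\varphi$ be the velocity in \eqref{eq:NS}
and let $\bv_\varphi$ be the velocity in the stationary system
\begin{equation}\label{eq:sNS}
\left\{
\begin{aligned}
\alpha(\varphi)\bv-\mu\Delta\bv+(\bv\cdot\nabla)\bv+\nabla\pi&=\ff_s
 &&\text{in }\Omega,\\
\dive\bv&=0&&\text{in }\Omega,\\
\bv&=0&&\text{on }\partial\Omega.
\end{aligned}
\right.
\end{equation}
In terms of the running cost
\[
F(\varphi,\bz)=\int_\omega\frac{1+\varphi}{2}\,|\bz-\bu_d|^2\du x
+\int_\Omega\beta(\varphi)|\bz|^2\du x,
\]
the two objective functionals are
\[
J_T(\varphi)=\frac1T\int_0^TF(\varphi,\bu_\varphi(t))\du t
+\gamma\mathbb{E}_\varepsilon(\varphi),
\qquad
J_s(\varphi)=F(\varphi,\bv_\varphi)+\gamma\mathbb{E}_\varepsilon(\varphi).
\]
The following statement is proved in Theorems~\ref{thm:values}
and~\ref{thm:designs}.

\begin{claim}
Under the assumptions of Section~\ref{sec:prelim}, let $\varphi^T$ and
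$\varphi^s$ minimize $J_T$ and $J_s$ over $\Phi_{ad}$.
\begin{enumerate}
\item For all $T>0$ we have $|J_T(\varphi^T)-J_s(\varphi^s)|\le C_1/T$, where
$C_1$ does not depend on $T$.
\item If $T_n\to\infty$, then a subsequence of $(\varphi^{T_n})$ converges in
$H^1(\Omega)$ to a global minimizer of $J_s$.
\end{enumerate}
\end{claim}

\section{Preliminaries and assumptions}\label{sec:prelim}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of
$L^2(\Omega)$, also for vector and matrix fields. The spaces $\bH$ and $\bV$
are the closures of the smooth, compactly supported, divergence-free fields in
$\bL^2(\Omega)$ and $\bH^1_0(\Omega)$, respectively. The pairing of $\bV^*$
with $\bV$ is $\langle\cdot,\cdot\rangle$, and fields in $\bL^2(\Omega)$ act on
$\bV$ through $(\cdot,\cdot)$. The Poincar\'e and Ladyzhenskaya inequalities
read
\begin{equation}\label{eq:PL}
\|\bw\|\le c_P\|\nabla\bw\|,\qquad
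\|\bw\|_{\bL^4}^2\le c_L\|\bw\|\,\|\nabla\bw\|
\qquad\text{for }\bw\in\bH^1_0(\Omega).
\end{equation}
For $\bz,\bv,\bw\in\bV$ put
$b(\bz,\bv,\bw)=\int_\Omega[(\bz\cdot\nabla)\bv]\cdot\bw\du x$. Integration by
parts, H\"older's inequality and \eqref{eq:PL} give
\begin{equation}\label{eq:b}
b(\bz,\bw,\bw)=0,\qquad
|b(\bw,\bv,\bw)|\le c_Lc_P\|\nabla\bv\|\,\|\nabla\bw\|^2.
\end{equation}
Let $W_T=\{\bw\in L^2(0,T;\bV):\partial_t\bw\in L^2(0,T;\bV^*)\}$. By
\cite[Ch.~III, Lemma~1.2]{Tem77}, each $\bw\in W_T$ lies in $C([0,T];\bH)$,
and $\|\bw\|^2$ is absolutely continuous with derivative
$2\langle\partial_t\bw,\bw\rangle$.

The following assumptions hold throughout.

\begin{assumption}\label{as:data}
We have $\bu_0\in\bH$, $\bu_d\in\bL^2(\omega)$, $\ff_s\in\bL^2(\Omega)$, and
$\ff\in L^2(0,T;\bL^2(\Omega))$ for every $T$. The functions
$\alpha,\beta:[-1,1]\to[0,\infty)$ are continuous.
\end{assumption}

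\begin{assumption}\label{as:small}
The stationary force satisfies $c_P^2c_L\|\ff_s\|<\mu^2$, that is,
\[
\lambda:=\frac{\mu}{c_P^2}-\frac{c_L}{\mu}\|\ff_s\|>0.
\]
\end{assumption}

\begin{assumption}\label{as:force}
The number $G:=\int_0^\infty\|\ff(t)-\ff_s\|\du t$ is finite.
\end{assumption}

\begin{remark}\label{rem:hyp}
The hypotheses of \cite{HKS26} imply ours. There $\alpha=\alpha_\varepsilon$
and $\beta=\beta_\varepsilon$ are nonnegative and Lipschitz,
$2c_P^2c_L\|\ff_s\|<\mu^2$, and
$\int_0^\infty e^{\varsigma t}\|\ff(t)-\ff_s\|^2\du t\le K$ for a certain
$\varsigma>0$. The Cauchy--Schwarz inequality then gives
$G\le\sqrt{K/\varsigma}$. The boundary data in their theorems are homogeneous,
as they are here.
\end{remark}

\section{Estimates for the governing equations}\label{sec:states}

For $\varphi\in\Phi_{ad}$ define $N_\varphi:\bV\to\bV^*$ by
\[
\langle N_\varphi(\bz),\bpsi\rangle
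=\mu(\nabla\bz,\nabla\bpsi)+(\alpha(\varphi)\bz,\bpsi)+b(\bz,\bz,\bpsi).
\]
The states $\bu_\varphi\in W_T$ and $\bv_\varphi\in\bV$ are the weak solutions
of \eqref{eq:NS} and \eqref{eq:sNS}. This means that $\bu_\varphi(0)=\bu_0$ and
that, in $\bV^*$,
\begin{equation}\label{eq:weak}
\partial_t\bu_\varphi+N_\varphi(\bu_\varphi)=\ff\quad\text{for a.e. }t,
\qquad\qquad N_\varphi(\bv_\varphi)=\ff_s.
\end{equation}
It is classical that $\bu_\varphi$ exists and is unique for every $T$, and that
$\bv_\varphi$ exists \cite[Ch.~III, Theorems~3.1 and~3.2; Ch.~II,
Theorem~1.2]{Tem77}. These theorems are written for $\alpha=0$. Their Galerkin
proofs apply unchanged, because the viscous form remains bounded, symmetric and
coercive when $(\alpha(\varphi)\,\cdot,\cdot)$ is added. We need these facts
only to define $J_T$ and $J_s$, and we prove every estimate that we use.

\begin{lemma}\label{lem:key}
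For every $\varphi\in\Phi_{ad}$ we have
$\|\bv_\varphi\|\le M:=c_P^2\|\ff_s\|/\mu$ and
\begin{equation}\label{eq:key}
\langle N_\varphi(\bz)-\ff_s,\;\bz-\bv_\varphi\rangle
\ge\lambda\|\bz-\bv_\varphi\|^2\qquad\text{for all }\bz\in\bV.
\end{equation}
In particular, the stationary solution is unique.
\end{lemma}

\begin{proof}
Let $\bv$ be a stationary solution. Testing its equation with $\bv$ gives
$\mu\|\nabla\bv\|^2\le(\ff_s,\bv)$. Hence
$\|\nabla\bv\|\le c_P\|\ff_s\|/\mu$ and $\|\bv\|\le M$. For $\bw=\bz-\bv$ we
have $b(\bz,\bz,\bw)-b(\bv,\bv,\bw)=b(\bz,\bw,\bw)+b(\bw,\bv,\bw)$. By
\eqref{eq:b} and $\alpha\ge0$,
\begin{align*}
\langle N_\varphi(\bz)-N_\varphi(\bv),\bw\rangle
&=\mu\|\nabla\bw\|^2+(\alpha(\varphi)\bw,\bw)+b(\bw,\bv,\bw)\\
&\ge\Big(\mu-\frac{c_Lc_P^2}{\mu}\|\ff_s\|\Big)\|\nabla\bw\|^2
=\lambda c_P^2\|\nabla\bw\|^2\ge\lambda\|\bw\|^2.\qedhere
\end{align*}
\end{proof}

We use \eqref{eq:key} twice. First $\bz$ is the unsteady flow for the same
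design, and then it is the steady flow for another design.

\subsection{The time-dependent state}

\begin{proposition}\label{prop:time}
For every $\varphi\in\Phi_{ad}$ and $t\ge0$, the difference
$\bw=\bu_\varphi-\bv_\varphi$ satisfies
\begin{equation}\label{eq:time}
\|\bw(t)\|+\lambda\int_0^t\|\bw(\tau)\|\du\tau\le D:=\|\bu_0\|+M+G.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:weak}, $\partial_t\bw+N_\varphi(\bu_\varphi)-\ff_s=\ff-\ff_s$. We
test with $\bw$ and use \eqref{eq:key} with $\bz=\bu_\varphi(t)$ to obtain
\[
\frac12\frac{\mathrm{d}}{\mathrm{d}t}\|\bw\|^2+\lambda\|\bw\|^2
\le\|\ff-\ff_s\|\,\|\bw\|\qquad\text{for a.e. }t.
\]
To avoid dividing by zero, let $\delta>0$ and $y=(\|\bw\|^2+\delta^2)^{1/2}$.
This function is absolutely continuous. Since $\|\bw\|\le y$ and
$\delta\le y$, it satisfies
$yy'+\lambda y^2\le(\|\ff-\ff_s\|+\lambda\delta)\,y$. Divide by $y$, integrate
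over $(0,t)$ and let $\delta\to0$. The left-hand side of \eqref{eq:time} is
then at most $\|\bw(0)\|+G\le D$.
\end{proof}

\subsection{The stationary state}

\begin{proposition}\label{prop:stat}
If $\varphi_n,\varphi\in\Phi_{ad}$ and $\varphi_n\to\varphi$ a.e., then
$\bv_{\varphi_n}\to\bv_\varphi$ in $\bL^2(\Omega)$.
\end{proposition}

\begin{proof}
By \eqref{eq:weak},
$N_{\varphi_n}(\bv_\varphi)-\ff_s=(\alpha(\varphi_n)-\alpha(\varphi))\bv_\varphi$.
Thus \eqref{eq:key}, for the design $\varphi_n$ and $\bz=\bv_\varphi$, gives
\[
\lambda\|\bv_\varphi-\bv_{\varphi_n}\|
\le\|(\alpha(\varphi_n)-\alpha(\varphi))\bv_\varphi\|.
\]
The right-hand side tends to zero by dominated convergence.
\end{proof}

\section{The stationary optimization problem}\label{sec:opt}

Put $m_T=\inf_{\Phi_{ad}}J_T$ and $m_s=\inf_{\Phi_{ad}}J_s$. Both numbers are
finite and nonnegative. The only property of the stationary problem that we
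need comes from the direct method.

\begin{proposition}\label{prop:direct}
If $\varphi_n\in\Phi_{ad}$ and $J_s(\varphi_n)\to m_s$, then a subsequence of
$(\varphi_n)$ converges, strongly in $H^1(\Omega)$ and a.e., to a global
minimizer of $J_s$.
\end{proposition}

\begin{proof}
Write $J_s(\varphi)=\kappa\|\nabla\varphi\|^2+R(\varphi)$, where
\[
\kappa=\frac{\gamma\varepsilon}{4c_0},\qquad
R(\varphi)=F(\varphi,\bv_\varphi)
+\frac{\gamma}{2c_0\varepsilon}\int_\Omega\Psi(\varphi)\du x\ge0.
\]
As $|\varphi_n|\le1$, this shows that $(\varphi_n)$ is bounded in
$H^1(\Omega)$. By Rellich's theorem a subsequence converges to some
$\varphi^*\in\Phi_{ad}$ weakly in $H^1(\Omega)$, strongly in $L^2(\Omega)$ and
a.e. By Proposition~\ref{prop:stat}, $\bv_{\varphi_n}\to\bv_{\varphi^*}$ a.e.\
along a further subsequence. The integrands in $R(\varphi_n)$ are nonnegative
and converge a.e.\ to those in $R(\varphi^*)$, so Fatou's lemma gives
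$R(\varphi^*)\le\liminf_nR(\varphi_n)$. Using also $m_s\le J_s(\varphi^*)$ and
the weak lower semicontinuity of the norm, we find
\begin{align*}
\kappa\limsup_n\|\nabla\varphi_n\|^2
&=m_s-\liminf_nR(\varphi_n)\le m_s-R(\varphi^*)\\
&\le\kappa\|\nabla\varphi^*\|^2\le\kappa\liminf_n\|\nabla\varphi_n\|^2.
\end{align*}
Equality therefore holds throughout. Hence $J_s(\varphi^*)=m_s$ and
$\|\nabla\varphi_n\|\to\|\nabla\varphi^*\|$, so the weak convergence is strong.
\end{proof}

\section{Long time behavior of values and designs}\label{sec:long}

We first compare the two functionals at an arbitrary design.

\begin{theorem}\label{thm:values}
Let $L=(1+\max\beta)(2M+D)+2\|\bu_d\|_{\bL^2(\omega)}$ and $C_1=LD/\lambda$.
Then
\begin{equation}\label{eq:uniform}
|J_T(\varphi)-J_s(\varphi)|\le\frac{C_1}{T}
\qquad\text{for all }\varphi\in\Phi_{ad}\text{ and }T>0.
\end{equation}
Consequently $|m_T-m_s|\le C_1/T$. In particular,
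$|J_T(\varphi^T)-J_s(\varphi^s)|\le C_1/T$ for any global minimizers
$\varphi^T$ of $J_T$ and $\varphi^s$ of $J_s$.
\end{theorem}

\begin{proof}
Let $\bu=\bu_\varphi$, $\bv=\bv_\varphi$ and $\bw=\bu-\bv$. At each time,
\[
F(\varphi,\bu)-F(\varphi,\bv)
=\int_\omega\frac{1+\varphi}{2}\,\bw\cdot(\bu+\bv-2\bu_d)\du x
+\int_\Omega\beta(\varphi)\,\bw\cdot(\bu+\bv)\du x.
\]
Lemma~\ref{lem:key} and the first term in \eqref{eq:time} give
$\|\bu+\bv\|=\|2\bv+\bw\|\le2M+D$. So this difference is at most $L\|\bw\|$ in
absolute value. The second term in \eqref{eq:time} now gives
\[
|J_T(\varphi)-J_s(\varphi)|\le\frac LT\int_0^T\|\bw\|\du t
\le\frac{LD}{\lambda T}.
\]
Taking infima in $J_s-C_1/T\le J_T\le J_s+C_1/T$ completes the proof.
\end{proof}

\begin{remark}
Theorem~6.1 of \cite{HKS26} also states that $C_2\le C\|\ff_s\|$ and
\[
C_1\le C\big(\sqrt K+\|\bu_0\|+\|\bu_d\|_{\bL^2(\omega)}+\|\ff_s\|\big)
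\]
with $C$ independent of $T$. Here $C_2=0$, and $L$ satisfies the displayed
bound by Remark~\ref{rem:hyp}. The remaining factor $D/\lambda$, our bound for
$\int_0^T\|\bw\|\du t$, is independent of $T$. It is absorbed into $C$, as is
the corresponding factor in \cite{HKS26}.
\end{remark}

The convergence of the designs follows at once. We allow approximate
minimizers, so that the statement does not depend on $m_T$ being attained.

\begin{theorem}\label{thm:designs}
Let $T_n\to\infty$, and let $\varphi_n\in\Phi_{ad}$ be global minimizers of
$J_{T_n}$, or more generally satisfy $J_{T_n}(\varphi_n)-m_{T_n}\to0$. Then a
subsequence of $(\varphi_n)$ converges to a global minimizer $\varphi^\infty$
of $J_s$. The convergence is strong in $H^1(\Omega)$ and in $L^p(\Omega)$ for
$1\le p<\infty$, weak$^*$ in $L^\infty(\Omega)$, and pointwise a.e. Moreover,
every weak $H^1$ limit of a subsequence of $(\varphi_n)$ is a global minimizer
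of $J_s$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:values},
\[
0\le J_s(\varphi_n)-m_s\le J_{T_n}(\varphi_n)-m_{T_n}+\frac{2C_1}{T_n}
\longrightarrow0,
\]
so Proposition~\ref{prop:direct} applies. The $L^p$ and weak$^*$ convergences
follow by dominated convergence. For the last assertion, apply
Proposition~\ref{prop:direct} to the weakly convergent subsequence.
\end{proof}

\section{An example with the exact rate}\label{sec:example}

This section is not needed for the theorems above. It shows that $1/T$ cannot
be replaced by $o(1/T)$, even under the hypotheses of \cite{HKS26}.

\begin{proposition}
Let $\ff=\ff_s=0$, $\bu_d=0$, $\omega=\Omega$, $\beta(-1)>0$ and $\bu_0\ne0$.
Then there are $c,t_0>0$ such that $m_T-m_s\ge c/T$ for all $T\ge t_0$.
\end{proposition}

\begin{proof}
Here $\bv_\varphi=0$ for every design, so $m_s=J_s(1)=0$. By \eqref{eq:time},
$\bu=\bu_\varphi$ satisfies $\|\bu(t)\|\le\|\bu_0\|$. Choose a smooth,
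compactly supported, divergence-free field $\bpsi$ with $\|\bpsi\|=1$ and
$a:=(\bu_0,\bpsi)>0$. From \eqref{eq:weak} and integration by parts,
\[
\frac{\mathrm{d}}{\mathrm{d}t}(\bu,\bpsi)
=\mu(\bu,\Delta\bpsi)-(\alpha(\varphi)\bu,\bpsi)+b(\bu,\bpsi,\bu)\ge-\Lambda,
\]
where
$\Lambda=(\mu\|\Delta\bpsi\|+\max\alpha)\|\bu_0\|
+\|\nabla\bpsi\|_{\bL^\infty}\|\bu_0\|^2$
does not depend on $\varphi$. Hence $\|\bu(t)\|\ge(\bu(t),\bpsi)\ge a/2$ for
$t\le t_0:=a/(2\Lambda)$. The minimum $\theta$ of $(1+s)/2+\beta(s)$ on
$[-1,1]$ is positive. For every $\varphi\in\Phi_{ad}$ and $T\ge t_0$ we
conclude that
\[
J_T(\varphi)\ge\frac\theta T\int_0^{t_0}\|\bu\|^2\du t
\ge\frac{\theta a^2t_0}{4T}.\qedhere
\]
\end{proof}

\begin{remark}
The computations in \cite[Section~7]{HKS26} also show the rate $T^{-1}$. They
use inhomogeneous boundary data, which are covered neither by the theorems of
that paper nor by ours.
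\end{remark}

\section{Conclusion}

Inequality \eqref{eq:key} supplies both facts on which the long-time limit
depends: $J_T$ converges to $J_s$ uniformly, and the steady flow depends
continuously on the design. The direct method then gives the convergence of
minimizers. Since no cost functional is differentiated, it suffices that
$\alpha$ and $\beta$ are continuous and that the initial velocity has finite
energy.

\end{document}
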